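# Minimax Regret of Dynamic Probing for Intrusion Detection under Non-Stochastic Attacks

Claude

*Autonomous unpublished manuscript*

***Abstract*—An intrusion detection system probes $K$ of $N$ components in each of $T$ slots. Attacks follow an arbitrary deterministic sequence, and a compromised component $n$ costs $c_n$ per slot until it is probed. Against a clairvoyant genie limited to $S$ switches, Liu, Zhao, and Swami gave a regret upper bound $O(T^{2/3}S^{1/3})$ and a lower bound $\Omega(S)$. We close this gap. For any fixed network, a deterministic index policy has regret $O(\sqrt{TS})$ for $1\le S\le KT$. When $S\ge2$ and $T/S$ exceeds a network-dependent threshold, no policy has a smaller order. In that regime, if a probe also reports attacks of the current slot, the minimax regret of randomized policies lies between $\frac1{30}\sqrt{\Gamma TS}$ and $5\sqrt{\Gamma TS}$, where $\Gamma$ is an explicit function of $K$ and the costs.**

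***Index Terms*—Intrusion detection, dynamic probing, minimax regret, index policy, hardness constraint.**

## I. Introduction

An intrusion detection system (IDS) with few probes must divide them between two tasks: protecting the components known to be under attack, and checking whether others have been compromised. A missed intrusion keeps causing damage until it is found. The right division is therefore difficult to determine when no statistical model of the attacker is available.

### A. Dynamic Probing against a Switching Genie

Liu, Zhao, and Swami [1] formulated this problem as regret minimization against a genie who knows all attacks in advance but makes at most $S$ switches in $T$ slots. Their Clear-Stay-Explore (CSE) policy has regret $O(T^{2/3}S^{1/3})$ for general costs, and a variant has regret $O(\sqrt{TS})$ for equal costs. Their lower bound is $\Omega(S)$. The optimal order was left open in both cases.

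We show that unequal costs do not change the order. For all costs and all $N,K,T,S$, a deterministic index policy has regret at most
$$12\,c_{\max}\Big(\sqrt{NT(S+K)}+\lceil N/K\rceil(S+K)\Big).$$
For worst-case costs this is optimal up to an absolute constant when $K\le N/2$, $T\ge400N/K$, and $\max\{2,K\}\le S\le KT$.

We then determine the dependence on each cost vector. Define
$$\Gamma=\max_{|H|=K}\Big(\min_{h\in H}c_h\Big)\sum_{n\notin H}c_n .$$
The first factor is the price of taking a probe away from a protected set $H$, and the second is the total cost that $H$ leaves exposed. For equal costs $c$, we have $\Gamma=(N-K)c^2$. In the model of Sec. II, the minimax regret is $\Theta(\sqrt{\Gamma TS})$, with absolute constants, once $S\ge2$ and $T/S$ exceeds a threshold that depends on the network. The policy attaining this bound is randomized, and we show that randomization is necessary in general.

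### B. Related Work

To our knowledge, the bounds of [1] were the best available for this model. The hardness constraint comes from the non-stochastic bandit problem [2], and stochastic attacks were treated in [3]. Arora, Dekel, and Tewari [4] obtained policy regret of order $T^{2/3}$, up to logarithmic factors, against comparators with a fixed number of switches. That exponent is optimal in general [5]. Their losses have bounded memory, which fails here. Synchronization bandits [6] also charge every arm at all times, but the comparator is a fixed choice of refresh rates. The adversarial restless bandits of [7] are episodic and use a fixed comparator policy.

We use several known ideas. Clearing by round-robin and staying with the most critical attacked components come from CSE. Our index analysis decouples the components in the spirit of Whittle's relaxation [8], and the form of the index is suggested by exponential weights [2]. The randomized policy uses first-in-first-out eviction as in paging [9] and a randomly shifted grid in the spirit of [10].

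## II. Problem Statement

Let $1\le K<N$ and $c_1\ge\dots\ge c_N>0$. Write $c(B)=\sum_{n\in B}c_n$ and $C=\sum_nc_n$. Let $a_n(t)\in\{0,1\}$ indicate an attack on component $n$ in slot $t$, and let $u_n(t)\in\{0,1\}$ indicate a probe, with $\sum_nu_n(t)=K$. The state is
$$x_n(t)=(1-u_n(t))\max\{x_n(t-1),a_n(t)\},\qquad x_n(0)=0 .$$
Component $n$ is *abnormal* in slot $t$ if $x_n(t)=1$, and it then costs $c_n$. This is the cost process of [1].

A probe raises an *alarm* if $\max\{x_n(t-1),a_n(t)\}=1$, that is, if the component has been attacked since its previous probe. The policy observes only alarms. It knows $N$, $K$, the costs, $T$, and $S$.

A genie probes $K$-sets $G_1,\dots,G_T$ subject to
$$\sum_{t\ge2}|G_t\setminus G_{t-1}|\le S .$$
Counting a simultaneous change of several probes as one switch would alter $S$ by a factor of at most $K$. Denote the genie's probes and states by $v_n(t)$ and $y_n(t)$. The regret of a policy $\pi$ and the minimax regret are
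$$R_S^\pi(T)=\max_{a,\,G}\ \mathbb E_\pi\sum_{t=1}^T\sum_{n=1}^Nc_n\big(x_n(t)-y_n(t)\big),\qquad R_S^*(T)=\inf_\pi R_S^\pi(T).$$
The attack sequence does not depend on the policy's random choices. For a deterministic policy this is no restriction, since a bound then holds on every realized sequence.

## III. Square-Root Regret under Hardness Constraint

### A. A Lower Bound on Regret

*Theorem 1:* Let $2\le S\le KT$.

(a) If $TS\ge48\Gamma/c_N^2$, then
$$R_S^*(T)\ge\tfrac1{28}\sqrt{\Gamma TS}-\tfrac13c_1S .$$

(b) If all costs equal 1 and $T\ge N/K$, then
$$R_S^*(T)\ge\tfrac{S}{96}\Big(\Big\lfloor\tfrac{N-K}{4K}\Big\rfloor-32\Big).$$

*Proof:* Since $R_S^*(T)\ge0$, we may assume that the claimed bound is positive. Let $H$ attain $\Gamma$, and put $p=\min_{h\in H}c_h$ and $\mu=S/(6T)$. Attack every member of $H$ in every slot. Attack each $n\notin H$ independently in each slot with probability $\theta_n=\mu c_n/c(H^c)$. We will choose integers $1\le\ell_n\le T/2$ with $\theta_n\ell_n\le1/2$.

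Let $J$ be the number of attacks outside $H$, and let $M=\lfloor S/2\rfloor\ge S/3$. Since $\mathbb EJ=S/6$, Markov's inequality gives $\Pr(J<M)\ge1/2$.

*The genie.* The genie queues the attacks outside $H$. In each slot it serves as many as possible, up to $K$, by probing their components, and it puts its remaining probes in $H$. It makes at most $2J$ switches, so it is admissible when $J\le M$.

Its cost is at most $c_1(J+\sum_tQ_t)$, where $Q_t$ is the queue length after service in slot $t$. Kingman's inequality [11] states that a random walk started at zero, with i.i.d. increments of mean $-d<0$ and variance $\sigma^2$, has expected supremum at most $\sigma^2/(2d)$. The variable $Q_t$ is distributed as the maximum up to time $t$ of such a walk, with $d=K-\mu\ge5/6$ and $\sigma^2\le\mu$. Hence $\mathbb EQ_t\le\mu$, and the genie's expected cost is at most $c_1S/3$.

*The policy.* Let $U_n$ be the number of probes of $n\notin H$. The cost on $H$ is at least $p\sum_{n\notin H}U_n$.

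For $t\ge\ell_n$, let $F_{n,t}$ be the event that $n$ is not probed in the window $(t-\ell_n,t]$. This event is determined by the policy's randomness and the attack variables other than those of $n$ in the window. Independently of these, the window contains exactly one attack on $n$ with probability $\ell_n\theta_n(1-\theta_n)^{\ell_n-1}\ge\theta_n\ell_n/2$. Requiring also that fewer than $M$ other attacks fall outside $H$, we obtain
$$\Pr\big(x_n(t)=1,\ J\le M\big)\ge\tfrac12\theta_n\ell_n\Pr\big(F_{n,t},\ J<M\big).$$
On every sample path, at least $T/2-\ell_nU_n$ of the events $F_{n,t}$ occur. Suppose that $\psi\ge0$ is a pathwise lower bound on
$$\sum_{n\notin H}\Big[pU_n+\tfrac12c_n\theta_n\ell_n\big(T/2-\ell_nU_n\big)\Big].\tag{1}$$
Then the expectation of the policy's cost times $\mathbf 1\{J\le M\}$ is at least $\psi/2$. Averaging over the attack sequences with $J\le M$ gives
$$R_S^*(T)\ge\psi/2-c_1S/3 .$$

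*Part (a).* Put $\xi_n=\sqrt{12\Gamma T/S}/c_n$ and $\ell_n=\lfloor\xi_n\rfloor$. Positivity of the claimed bound gives $\sqrt{\Gamma T/S}>9c_1$. Hence $\xi_n\ge1$ and $\theta_n\xi_n=p\sqrt{S/(3\Gamma T)}\le1/2$. The assumption on $TS$ gives $\xi_n\le T/2$. Since $c_n\theta_n\xi_n^2/2=p$, every $U_n$ has a nonnegative coefficient in (1). Using $\ell_n\ge\xi_n/2$, we may take $\psi=\sqrt{12\Gamma TS}/48$. The claim follows from $\sqrt{12}/96>1/28$.

*Part (b).* Take $\ell_n=\ell=\lfloor(N-K)/(4K)\rfloor$. Then $1\le\ell\le T/2$ and $\theta_n\ell\le1/24$. Since $\sum_nU_n\le KT$, we may take $\psi=\mu T\ell/8=S\ell/48$. ■

### B. The Credit Index Policy

The credit index (CI) policy keeps a *credit* $z_n$ for each component. The credit records how much the policy has gained by leaving that component alone, and so how much it can afford to risk.

Let $m=\lceil N/K\rceil\ge2$, and fix an integer $L\ge m$. Divide time into periods of $L$ slots. The last $m$ slots of each period are *patrol slots*, in which the policy probes a fixed sequence of $K$-sets covering the network. Thus every component is probed at least once in any $L$ consecutive slots.

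In every other slot, the policy probes the $K$ components with the largest indices $c_nb_n(t)$, where
$$b_n(t)=e^{-z_n(t)} .$$
Initially $z_n(1)=2L$. After every slot, including patrol slots,
$$z_n(t+1)=\begin{cases}z_n(t)-1+b_n(t),&n\text{ is not probed},\\[2pt] \min\{2L,\ z_n(t)+g+1/L\},&n\text{ is probed without alarm},\\[2pt] 0,&n\text{ raises an alarm}.\end{cases}$$
Here $g$ is the number of consecutive slots just before $t$ in which $n$ was not probed. Since $e^{-z}\ge1-z$, credits stay in $[0,2L]$.

### C. The Regret Analysis

*Theorem 2:* Let $L=\max\{m,\lceil\frac12\sqrt{NT/(S+K)}\rceil\}$. For all costs, $T\ge1$, and $S\ge0$,
$$R_S^{\rm CI}(T)\le12c_1\Big(\sqrt{NT(S+K)}+\lceil N/K\rceil(S+K)\Big).$$

The proof rests on a lemma about one component, in which each probe is charged the current value of $b_n$. Define
$$r_n(t)=x_n(t)-y_n(t)+b_n(t)\big(u_n(t)-v_n(t)\big).$$

*Lemma 1:* Let $v_n$ be constant on an interval $I$. Then $\sum_{t\in I}r_n(t)-|I|/L$ is at most $3L$ if $v_n=1$, and at most $9L$ if $v_n=0$. It is at most $0$ if $v_n=0$ and $I$ starts at slot 1.

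*Proof:* We drop the subscript $n$. A *run* starts just after a probe, or at slot 1, and consists of $g$ unprobed slots followed by a probe, where $0\le g<L$. Let $w$ be the credit at its start, $w'$ the credit after it, and $\beta$ the sum of $b$ over its unprobed slots. The credit in its last slot is $w-g+\beta\ge0$. Hence $w'=0$ after an alarm, and otherwise
$$w'=\min\{2L,\ w+\beta+1/L\}.\tag{2}$$
We always have $r\le x+bu\le1$. The slots of $I$ up to and including its first probe therefore contribute at most $L$.

*Case $v=1$.* Here $r=(1-u)(x-b)$. A run with an alarm contributes at most $g-\beta\le w=w-w'$. A run without an alarm contributes $-\beta\le w-w'+1/L$. An incomplete final run contributes at most its initial credit. These bounds telescope to at most $2L+|I|/L$.

*Case $v=0$.* From the first attack in $I$ onward, $y=1$ and so $r\le0$. We may therefore assume that $I$ contains no attack. After the first probe we have $x=0$ and there are no alarms. Each run contributes only the value of $b$ at its probe. By (2) the initial credits of the runs are nondecreasing, and there are three kinds of run.

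- A run with $w=2L$ contributes at most $e^{-L}\le1/L$.
- At most one run has $w<2L=w'$, and it contributes at most 1.
- The runs with $w'<2L$ come first. Their values of $\beta$ sum to at most $2L$, and the $j$th of them, counted from $j=0$, has $w\ge j/L$. Such a run contributes $e^{-w}$ if $g=0$. If $g\ge1$, it contributes at most $e\beta$, because the credit falls by at most 1 per unprobed slot.

Since $\sum_{j\ge0}e^{-j/L}\le L+1$ and $L\ge2$, the total is at most
$$L+|I|/L+1+(L+1)+2eL\le9L+|I|/L .$$
If $I$ starts at slot 1, the component starts healthy and all runs, including the first, are of the first kind. ■

*Proof of Theorem 2:* Outside patrol slots, the index rule gives $\sum_nc_nb_n(u_n-v_n)\ge0$. In a patrol slot this sum is at least $-Kc_1$, and there are at most $mT/L$ such slots. As $Km\le2N$, the regret is at most
$$\sum_{n,t}c_nr_n(t)+2c_1NT/L .$$
For each $n$, divide time into maximal intervals on which $v_n$ is constant. Over all components, at most $K+S$ intervals have $v_n=1$. At most $S$ have $v_n=0$ and start after slot 1. By Lemma 1, the regret is at most
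$$c_1\big(12L(S+K)+3NT/L\big).$$
Substituting $L$ completes the proof. ■

The proof also works if a probe reports only $x_n(t-1)$.

As with CSE, the horizon need not be known. Fix the network, and suppose that $1\le S(t)\le Kt$ and that $S(t)$ and $t/S(t)$ are nondecreasing. Restart at each slot $2^k$ with $L_k$ tuned to $(2^k,S(2^k))$. The first two bounds of Lemma 1 hold for arbitrary initial states. Block $k$ thus contributes $O(L_k(S_k+1)+2^k/L_k)$, where $S_k$ counts the genie's switches in that block. Since $L_k=\Theta(\sqrt{2^k/S(2^k)})$, the sum is $O(\sqrt{TS(T)})$.

*Corollary 1:* Let $K\le N/2$, $T\ge400N/K$, and $\max\{2,K\}\le S\le KT$. Then, with absolute constants,
$$\sup_{c\in(0,1]^N}R_S^*(T)=\Theta\big(\sqrt{NTS}+NS/K\big).$$

*Proof:* Theorem 2 gives the upper bound. For the lower bound take unit costs, so that $\Gamma=N-K\ge N/2\ge K$. Let $S'=\min\{S,\lfloor KT/400\rfloor\}$. Then $S'\ge\max\{2,K,S/800\}$, $TS'\ge400N$, and $S'\le\sqrt{\Gamma TS'}/20$. Theorem 1(a) gives
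$$R_S^*(T)\ge R_{S'}^*(T)\ge\big(\tfrac1{28}-\tfrac1{60}\big)\sqrt{\Gamma TS'}=\Omega(\sqrt{NTS}).$$
If $N/K\ge300$, Theorem 1(b) gives $\Omega(NS/K)$. Otherwise $NS/K\le300\sqrt{NTS}$. ■

## IV. Achieving the Optimal Dependence on the Costs

We now match Theorem 1(a) for every cost vector when $T/S$ is large. In this section, constants in $O(\cdot)$ may depend on $N$, $K$, and the costs, but on nothing else.

### A. The HCR Policy

The Hold-Check-Release (HCR) policy has a large parameter $\lambda$. Put
$$W=\lceil\lambda^{2/3}\rceil,\qquad \eta=\frac{c_N}{2C},\qquad k_n=\Big\lceil\frac{\lambda}{c_nNW}\Big\rceil .$$
Group the slots into *rounds* of $N$ slots. Draw $\phi$ uniformly from $\{1,\dots,W\}$, and call rounds $\phi,\phi+W,\phi+2W,\dots$ *checkpoints*. This is the only random choice.

The policy keeps an ordered list $A$ of components, initially empty, and updates it only at the ends of rounds. A new *epoch* starts after each change of $A$. When $|A|\ge K$, let $H$ consist of the $K$ most costly members of $A$, and let $h$ be the cheapest member of $H$. Ties are broken by label.

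In each round the policy selects a *donor* $d\in H$ and a set $Q\subseteq H^c$. It probes $H\setminus\{d\}$ in every slot. The remaining probe visits each member of $Q$ once and then stays on $d$. Since $|Q|<N$, all of $H$ is probed in the last slot of the round.

A round with $Q=H^c$ is a *sweep*. A component is *silent* if it raised no alarm in the preceding $W$ rounds. The policy follows the first applicable rule.

1. If the round is the first checkpoint of its epoch, or its position in the epoch is $\lceil(1+\eta)^k\rceil$ for some integer $k\ge0$, sweep with $d=h$.
2. If the round is a checkpoint and some member of $H$ is silent, sweep with that member as donor.
3. Otherwise take $d=h$. At the $i$th checkpoint of the horizon, take $Q=\{n\notin H:k_n\text{ divides }i\}$. In other rounds take $Q=\emptyset$.

At the end of a checkpoint with $|A|>K$, the policy deletes the first member of $A$, if any, that is silent and was probed in this round without any alarm. Then, at the end of every round, it appends to $A$ all components outside $A$ that raised an alarm in the round.

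While $|A|<K$, the policy completes $A$ to a $K$-set $H$, takes a donor outside $A$, and sweeps in every round. In this warm-up, members of $A$ cost nothing, and any other attacked component joins $A$ by the end of the next round. The warm-up therefore costs at most $2NC$. Afterwards $|A|\ge K$ always holds.

Two properties follow directly from the rules.

- **(P1)** Component $n$ is probed at every $k_n$th checkpoint. Any $\lambda/c_n+O(W)$ consecutive slots contain such a checkpoint.
- **(P2)** If a component outside $A$ is abnormal, the epoch ends no later than the round of its next probe.

### B. The Regret Analysis

*Theorem 3:* Let $S\ge1$ and $\lambda=\sqrt{\Gamma T/(5S)}$. As $T/S\to\infty$,
$$R_S^{\rm HCR}(T)\le\Big(2\sqrt5+O\big((S/T)^{1/6}\log^3(T/S)\big)\Big)\sqrt{\Gamma TS}.$$
Consequently, for every $N$, $K$, and cost vector there is a $\tau$ such that, whenever $S\ge2$ and $T\ge\tau S$,
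$$\tfrac1{30}\sqrt{\Gamma TS}\le R_S^*(T)\le5\sqrt{\Gamma TS}.$$

The proof is based on five lemmas. The first splits the regret into three losses and one gain. The next three bound the losses, and the last bounds the number of epochs. All five hold for every value of $\phi$.

Fix the attacks and the genie. We discard the warm-up and any incomplete final round, at a cost of $O(1)$. Let $X_t$ and $Y_t$ be the abnormal sets of the policy and the genie. Let $A_t,H_t$ be the values of $A,H$ in slot $t$, and define the *stale set*
$$Z_t=A_t\setminus(G_t\cup Y_t).$$
An epoch is *stale* if $Z_t\ne\emptyset$ in one of its slots. Slot $t$ is *profitable* if
$$Y_t\setminus(A_t\cup X_t)\ne\emptyset\quad\text{or}\quad|G_t\setminus A_t|>|Z_t|\,\mathbf 1\{|A_t|=K\}.$$
Let $P$ be the number of profitable slots and $E$ the number of epochs.

Put $D=\lceil\log^2\lambda\rceil$, and take $\lambda$ large enough that $1\le D<W$. A pair $(n,\rho)$ is *fresh* if $n$ is attacked in round $\rho$ but not in the preceding $W$ rounds. Let $F$ count the fresh pairs for which $[\rho-D,\rho]$ contains a checkpoint. There are $O(1+T/W)$ fresh pairs, and they do not depend on $\phi$. Each is counted with probability at most $(D+1)/W$, so
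$$\mathbb EF=O(1+DT/W^2).\tag{3}$$

*Lemma 2:* In every slot,
$$c(X_t)-c(Y_t)\le c(Z_t)\mathbf 1\{|A_t|>K\}+c(X_t\cap H_t)+c\big(X_t\setminus(A_t\cup Y_t)\big)-c_N\mathbf 1\{t\text{ is profitable}\}.$$

*Proof:* We drop the subscript $t$. The components outside $A$ contribute exactly
$$c(X\setminus(A\cup Y))-c(Y\setminus(A\cup X)).$$
Those in $A$ contribute at most $c(X\cap H)+\Delta$, where $\Delta=c(A\setminus H)-c(A\cap Y)$. The sets $A\cap G$, $A\cap Y$, and $Z$ partition $A$, and $|A\cap G|=K-|G\setminus A|$. Since $H$ consists of the $K$ most costly members of $A$,
$$\Delta=c(Z)+c(A\cap G)-c(H)\le c(Z)-c_N|G\setminus A| .$$
This settles the case $|A|>K$. If $|A|=K$, then $\Delta\le-c_N|A\cap Y|$ and $|A\cap Y|=|G\setminus A|-|Z|$. ■

A *spell* of component $q$ is a maximal interval on which $q\notin G_t\cup Y_t$, other than one starting at slot 1. There is no attack on $q$ during a spell. A spell can begin only when the genie drops $q$, so there are at most $S$ spells in total. If $q\in Z_t$, then $q$ has raised an alarm and so has been attacked before. Hence $t$ lies in a spell of $q$.

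*Lemma 3:* There are $O(S)$ stale epochs, and
$$\sum_tc(Z_t)\mathbf 1\{|A_t|>K\}\le2\lambda S+O(WS).$$

*Proof:* Fix a spell of $q$ starting at slot $s$. We show that its slots with $q\in A_t$ meet $O(1)$ epochs, and that at most $2\lambda/c_q+O(W)$ of them have $|A_t|>K$. Since the policy is causal, we may suppose that it runs forever and that $q$ is never attacked from slot $s$ on.

Let $\rho$ be the round of the first probe of $q$ at or after $s$. After round $\rho$, component $q$ raises no alarm and cannot be appended to $A$. It is silent in all rounds after $\rho+W$. Let $r^*$ be the first checkpoint after round $\rho+W$ at which $q$ is probed. Applying (P1) twice, $r^*$ ends within $2\lambda/c_q+O(W)$ slots of $s$.

At most two deletions occur between slot $s$ and round $r^*$. Indeed, suppose the first two occur at checkpoints $r<r'$. Round $r+1$ starts an epoch and is a sweep, so $\rho\le r+1$. Round $r'+W$ is the first checkpoint of its epoch, hence also a sweep, and $r'+W\ge r+2W>\rho+W$. Thus $r^*\le r'+W$.

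Next, $q$ is probed at every checkpoint from $r^*$ on for as long as it belongs to $A$. To see this, suppose that it is probed at such a checkpoint $r$. If $A$ changes before round $r+W$, that round is a sweep. If not, no deletion was made at $r$ although $q$ was eligible. Then $|A|=K$, so $q\in H$ in round $r+W$.

From $r^*$ on, every checkpoint with $q\in A$ and $|A|>K$ therefore deletes $q$ or a component ahead of it in the list. New members go to the end of the list, so there are at most $N$ such checkpoints. Deletions occur only at checkpoints, so at most $NW$ rounds from $r^*$ on have $q\in A$ and $|A|>K$. This gives the bound on the number of slots.

Finally, the slots in question lie in an interval with at most $N+2$ deletions. Since $|A|\le N$, this interval has at most $2N+2$ insertions, and so meets $O(1)$ epochs. ■

*Lemma 4:* We have
$$\sum_tc(X_t\cap H_t)\le\Gamma T/\lambda+O(E\log\lambda+T/\lambda^2+F).$$

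*Proof:* Within $H$, only the donor can be abnormal, and it costs at most $c_d|Q|$ per round. Consider an epoch of $\ell$ slots.

Rule 1 is used $O(1+\log\ell)=O(\log\lambda+\ell/\lambda^2)$ times, at a cost of $O(1)$ each.

Rule 3 visits each $n\notin H$ at most $1+\ell c_n/\lambda$ times. Its cost is at most $c_h\,c(H^c)\ell/\lambda+O(1)\le\Gamma\ell/\lambda+O(1)$.

A round using Rule 2 is not the first of its epoch, so its donor was probed in the last slot of the previous round. Being silent, the donor was not attacked in the preceding $W$ rounds. It costs nothing unless it is attacked in the current round, and such an attack gives a pair counted by $F$. ■

*Lemma 5:* We have
$$\sum_tc\big(X_t\setminus(A_t\cup Y_t)\big)\le\tfrac12c_NP+3\lambda S+O(WS+E).$$

*Proof:* Fix an epoch. Its first round contributes $O(1)$.

Consider a prefix of $\ell$ slots that ends in the $j$th round of the epoch, with $j\ge2$. Rule 1 gives a sweep at a position $j'$ with $(j-1)/(1+\eta)\le j'\le j-1$. The epoch continued past that sweep. By (P2), no component outside $A$ was abnormal in rounds $1,\dots,j'-1$ of the epoch. The prefix thus contributes at most
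$$CN(j-j'+1)\le CN\big(2+\eta(j-1)\big)\le\tfrac12c_N\ell+O(1).$$
Apply this to the longest prefix consisting of profitable slots. Over all epochs, these prefixes contribute at most $c_NP/2+O(E)$.

It remains to treat the slots from the first unprofitable slot $t_0$ of the epoch onward, excluding the first round. Let $B$ be the set of components that contribute in these slots. By (P1) and (P2), each member of $B$ contributes at most $\lambda+O(W)$ in the epoch.

Each $n\in B$ was cleared in the first round, was attacked afterwards, and was then healthy for the genie. Hence the genie probes $n$ at some time in the epoch. Let $B_0\subseteq B$ consist of the components that the genie probes throughout the epoch. The genie adds or drops each member of $B\setminus B_0$ within the epoch. Over all epochs, the sets $B\setminus B_0$ therefore contribute at most $2S(\lambda+O(W))$.

Suppose that $B_0\ne\emptyset$. Since $B_0\subseteq G_{t_0}\setminus A$ and $t_0$ is unprofitable, we have $|A|=K$ and $|B_0|\le|Z_{t_0}|$. In particular, the epoch is stale. There are two cases.

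- *The current spells of all members of $Z_{t_0}$ end within the epoch.* Then $|B_0|$ is at most the number of spells ending in the epoch. Over all such epochs, the sets $B_0$ contribute at most $S(\lambda+O(W))$.
- *The spell of some $q\in Z_{t_0}$ outlasts the epoch.* Since $q\in A=H$, it raises no alarm in the epoch after the round containing $t_0$. After $W$ further rounds it is silent, and every later checkpoint of the epoch is a sweep. By (P2), the slots from $t_0$ onward contribute $O(W)$. By Lemma 3, there are $O(S)$ such epochs. ■

*Lemma 6:* We have $E=O(S+F+P/D)$.

*Proof:* The number of insertions exceeds the number of deletions by at most $N$, so it suffices to count deletions. To a deletion of $n$ at checkpoint $r$, assign the window of rounds $r,\dots,r+D$. These windows are disjoint, and at most one extends past the horizon.

The deletion rule implies that $n$ was not attacked in rounds $r-W,\dots,r-1$. Hence at most $F$ windows contain an attack on their deleted component. At most $S$ windows contain a switch of the genie. An epoch meets at most two windows, so by Lemma 3 only $O(S)$ windows meet a stale epoch.

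In any other window, $Z_t$ is empty and $G_t$ is constant. Component $n$ belongs to $A$ in round $r$, and hence to $G_t\cup Y_t$ in the last slot of that round. In the next $D$ rounds it is outside $A$ and healthy for the policy. It is also either probed by the genie throughout or abnormal for the genie throughout. In both cases all these $DN$ slots are profitable. There are at most $P/(DN)$ such windows. ■

*Proof of Theorem 3:* Sum Lemma 2 over time and apply Lemmas 3–6. For every $\phi$, the regret is at most
$$\frac{\Gamma T}{\lambda}+5\lambda S-\frac{c_N}2P+O\Big(WS+\frac T{\lambda^2}+F\log\lambda+\frac{P\log\lambda}{D}\Big).$$
For large $\lambda$, the total coefficient of $P$ is negative. Taking expectations and using (3),
$$R_S^{\rm HCR}(T)\le\frac{\Gamma T}{\lambda}+5\lambda S+O\big(\lambda^{2/3}S+T\lambda^{-4/3}\log^3\lambda\big).$$
Substituting $\lambda$ gives the first claim. The second follows from $2\sqrt5<5$ and Theorem 1(a). ■

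### C. The Need for Randomization

Deterministic policies attain the optimal order in $T$ and $S$, but they cannot attain $\sqrt{\Gamma TS}$ up to an absolute constant on all networks.

*Theorem 4:* Let $K\ge2$, $N=K+1$, and $c=(1,\dots,1,\frac12)$, so that $\Gamma=\frac12$. If $S\ge2$ and $T\ge KS$, every deterministic policy has regret at least $\sqrt{KTS}/18$.

*Proof:* In each slot, attack component $N$ and the component that the policy omits. Since the policy is deterministic, this defines a fixed attack sequence. If the policy omits a unit-cost component in $M$ slots, its cost is $(T+M)/2$.

Divide the horizon into $J\le1+M/(K-1)$ intervals, each with at most $K-1$ attacks on unit-cost components. In each of the $\min\{J,\lfloor S/2\rfloor\}$ longest intervals, the genie omits a unit-cost component that is not attacked there, and pays nothing. Elsewhere it omits component $N$. It makes at most $S$ switches, and the regret is at least
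$$\frac M2+\frac T2\min\Big\{1,\frac S{3J}\Big\}.$$
If $M\ge\sqrt{KTS}$, the first term suffices. Otherwise $J\le3\sqrt{TS/K}$, and the second term is at least $\sqrt{KTS}/18$. ■

## V. Conclusion

For a fixed network, $S\ge2$, and sufficiently large $T/S$, the minimax regret of dynamic probing has order $\sqrt{TS}$, whether or not the costs are equal. A deterministic index policy attains this order. A policy with one random offset also attains the optimal dependence $\sqrt\Gamma$ on the network, up to an absolute constant. The exact constant remains open.
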